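# In Situ Learning of Time-Dependent Many-Body Hamiltonians via Layer Stripping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog quantum simulator runs a time-dependent Hamiltonian that often cannot be stopped or probed before the pulse ends. Dong, Kang and Niu showed how to learn the pulse of one qubit under this restriction, and left the multi-qubit problem open. We show that the whole trajectory of any smooth bounded-degree local Hamiltonian on $n$ qubits can be learned at a single evolution time, by sweeping the strength of static single-qubit fields. The duration and the interaction strengths may be arbitrary constants, and no initial guess or genericity assumption is needed. For Ising-type interactions, one global drive amplitude suffices. Coefficients with $s$ derivatives are learned to $L^2$ error $\epsilon$ in polynomial time from $O(\epsilon^{-2-2/s})$ runs, for every $n$ up to $\exp(\epsilon^{-1/s})$. This is optimal even for one qubit, and even among protocols that may interrupt and control the pulse. The field strength is also optimal. Analytic coefficients need $\widetilde O(\epsilon^{-2}\log n)$ runs. The proof is an inverse scattering argument for interacting spins, with constants independent of $n$.

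## I. Introduction

Validating an analog simulator means finding out which Hamiltonian it ran at each moment. The direct way is to stop the evolution at many intermediate times. But a truncated control waveform passes through the hardware differently from the full one, so this can change the object being measured. An *in situ* method uses only the complete evolution. Dong, Kang and Niu [1] formulated this problem and solved it for a phase-modulated qubit, by sweeping the drive amplitude and inverting a quantum signal processing (QSP) sequence. Their method extends to dynamics confined to two-level subspaces. They list general multi-qubit Hamiltonians as an open direction.

Existing guarantees for time-dependent many-body Hamiltonians use access to intermediate times, through chosen stopping times [2], continuous weak measurement [3], or interleaved circuits [4]. For static Hamiltonians, more restricted access is understood. Typical Hamiltonians can be learned from one long evolution [5], and generic ones from short evolutions with uniform control [6]. Static fields also permit Heisenberg-limited learning [7, 8]. These results do not recover a trajectory.

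The single-qubit method is a form of Zakharov–Shabat inverse scattering [9], whose discrete version is QSP [10]. Such problems are solved by layer stripping or related arguments [11, 12], and there is a theory for matrices of any fixed size [13]. Applied directly to $n$ interacting qubits, that theory requires exponentially many amplitudes, which can be exponentially small.

Here we develop layer stripping for interacting qubits. We prove that final expectation values of local observables, as functions of a static field, determine the Hamiltonian at all times, with a stability constant independent of the system size. To our knowledge, this gives the first provably efficient protocol for learning general time-dependent local Hamiltonians from a single evolution time. A matching lower bound shows that, at fixed duration, the in situ restriction costs only a constant factor in the number of runs.

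## II. Results

We first state the problem and the learning guarantee. We then discuss optimality, robustness and applications.

### Interacting Qubits under a Field Sweep

Consider $n$ qubits with Hamiltonian
$$V(t)=\sum_a h_a(t)P_a,\qquad 0\le t\le T .$$
Each $P_a$ is a known Hermitian operator of norm at most one, supported on a set $X_a$ of at most $k$ qubits. Each qubit lies in at most $D$ of the supports. The real functions $h_a$ are unknown.

A *sweep* is a choice of orthonormal basis $|0\rangle,|1\rangle$ for each qubit. Write $|S\rangle$ for the basis state with ones on the set $S$, and let $N=\sum_j|1\rangle\langle1|_j$. A *run* prepares the product state $|\emptyset\rangle$, evolves for the full time $T$ under
$$H_\omega(t)=\omega N+V(t),\tag{1}$$
and measures every qubit in a Pauli basis. The real field strength $\omega$ may have either sign and is constant during the run.

**Problem (In situ many-body learning).** Using such runs, find $\hat h$ with
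$$\|\hat h-h\|:=\max_a\|\hat h_a-h_a\|_{L^2[0,T]}\le\epsilon .$$

We assume that every $h_a$ lies in one of the following classes $\mathscr F$. Each class has a resolution $\Lambda(\epsilon)$.

- **Finite smoothness.** For an integer $s\ge2$, the class $\mathscr F_s$ consists of all $f$ with $\sum_{l<s}|f^{(l)}(0)|^2+\|f^{(s)}\|_2^2\le B^2$. Here $\Lambda(\epsilon)=1+\epsilon^{-1/s}$.
- **Analytic pulses.** The class $\mathscr F_{\rm an}$ consists of all $f$ whose $l$-th Chebyshev coefficient on $[0,T]$ is at most $Be^{-\beta l}$ in modulus, where $\beta>0$. Here $\Lambda(\epsilon)=\log^2(e+1/\epsilon)$. This covers the Bernstein-type pulses of [1].

### Learning the Trajectory from the Final State

Given a finite set of sweeps, define its *visibility* as
$$\gamma=\min_{x\ \mathrm{real},\ \|x\|_\infty=1}\ \max_{\text{sweeps}}\ \max_{S\ne\emptyset}\ \Big|\langle S|\sum_a x_aP_a|\emptyset\rangle\Big| .$$
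It vanishes exactly when some nonzero $x$ makes all the initial states eigenvectors of $\sum_ax_aP_a$. This static, linear obstruction turns out to be the only one.

**Theorem 1 (End-to-end guarantee).** *Fix $k,D,T$, the class $\mathscr F$, the number of sweeps, and a positive lower bound on their visibility. For all $n$ and all $\epsilon,\delta\in(0,1/2)$, a non-adaptive protocol returns $\hat h$ with $\|\hat h-h\|\le\epsilon$ with probability at least $1-\delta$. With $\Lambda=\Lambda(\epsilon)$, it uses*
$$O\!\left(\frac{\Lambda\,(\Lambda+\log(n/\delta))}{\epsilon^2}\right)\ \text{runs},\qquad |\omega|=O(\Lambda),$$
*and $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

The proof is in Appendix B. The interaction graph need not be a lattice.

### Optimality of the Protocol

**Theorem 2 (Lower bounds).** *Consider protocols that succeed with probability at least $2/3$. There is a constant $c>0$ for which the following hold for small $\epsilon$.*

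1. *If $\gamma=0$, the runs do not determine $h$, even with unlimited data.*
2. *Learning $\mathscr F_s$ takes at least $c\,\epsilon^{-2-2/s}$ runs. This holds even if runs may use arbitrary controls, ancillas, intermediate measurements and stopping times, with classical adaptivity between runs.*
3. *If the sweeps use only $|\omega|\le c\,\epsilon^{-1/s}$, learning $\mathscr F_s$ takes at least $\exp(c\,\epsilon^{-1/s})$ runs.*
4. *For one qubit with $V=h(t)\sigma^z$, $|h|,|\dot h|\le1$, and a sweep along $x$, error $1/4$ takes at least $c\,e^{T/3}$ runs for large $T$, at any field strengths.*

For $n\le\exp(\epsilon^{-1/s})$ and constant $\delta$, the optimal number of runs is therefore $\Theta(\epsilon^{-2-2/s})$. The field needed to attain it is $\Theta(\epsilon^{-1/s})$. Part 4 explains why we treat $T$ as a constant. The proofs are in Appendix E.

### Robustness against Local Errors

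The protocol uses only expectation values of Pauli strings of bounded diameter. Theorem 1 remains valid if preparation errors, readout errors or decoherence bias each of these values by at most $c\,\epsilon/\sqrt{\Lambda}$. This tolerance is independent of $n$, and the fidelity of the global state plays no role.

### Applications in Multi-Qubit Calibration

The interacting version of the model in [1] is
$$H=\omega\sum_j\big(\cos\phi_j(t)\,\sigma_j^x+\sin\phi_j(t)\,\sigma_j^y\big)+\sum_{\{i,j\}}h_{ij}(t)\,\sigma_i^z\sigma_j^z ,\tag{2}$$
on a graph of bounded degree. Every qubit has its own unknown pulse, and every coupling is an unknown function of time. We assume that preparation and readout are referenced to the drive phases at times $0$ and $T$. This holds, for example, if those endpoint values are known.

**Corollary 3 (One global amplitude).** *Suppose all $\dot\phi_j$ and $h_{ij}$ lie in $\mathscr F_{\rm an}$. Sweeping the single amplitude $\omega$ in (2) recovers all $\phi_j$ to uniform error $\epsilon$ and all $h_{ij}$ to $L^2$ error $\epsilon$. It takes $O(\epsilon^{-2}\log^4(1/\epsilon)\log(n/\delta))$ runs with $|\omega|=O(\log^2(1/\epsilon))$.*

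For comparison, the guarantee in [1] corresponds to order $\epsilon^{-5/2}$ runs for one qubit, without the endpoint assumption. If the field axes may differ between sites, nothing need be assumed about the form of the interactions.

**Corollary 4 (All local Hamiltonians).** *If the $P_a$ are any distinct non-identity Pauli strings, there are at most $6^{kD}$ sweeps along Pauli axes with $\gamma\ge(2/3)^k$. Theorem 1 therefore applies to every such Hamiltonian with coefficients in $\mathscr F$.*

## III. Discussion

A static field records when an excitation was created: $m$ spins flipped at time $t$ acquire the phase $e^{-im\omega(T-t)}$. Our results show that interactions do not destroy this record, and that local measurements suffice to read it.

The guarantees are asymptotic. The constants in our proof are large and grow rapidly with $T$, and we have not tested the protocol numerically. We also assume finite-range interactions and a calibrated field of equal magnitude on all qubits. Unknown amplitude inhomogeneity, power-law interactions and the learning of dissipation remain open.

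## IV. Methods

### Stability of the Inverse Problem

The protocol uses the field values
$$\mathcal W_K=\{\pm(\omega_0+l\tau):l=0,1,\dots\}\cap(-K,K).$$
Let $\Phi(h)$ be the array of final expectation values $\langle Q\rangle_\omega$. It is indexed by the sweep, by $\omega$, and by the non-identity Pauli strings $Q$ supported in a ball of radius $R$. For such an array $x$, set
$$\|x\|_K=\max_{\text{sweeps}}\ \max_Q\Big(\sum_{\omega\in\mathcal W_K}|x_{Q,\omega}|^2\Big)^{1/2}.$$

**Theorem 5 (Stability).** *Let $\gamma>0$. There are constants $\omega_0,\tau,R,K_0,C$, depending only on $k,D,T,J,\gamma$, with the following property. If all components of $h$ and $h'$ are real, bounded by $J$, and $J$-Lipschitz, then for every $K\ge K_0$,*
$$\|h-h'\|\le C\,\|\Phi(h)-\Phi(h')\|_K+\frac CK\,\|\dot h-\dot h'\| .\tag{3}$$
*The same bound holds in the localized norms of Appendix A.*

The two pulses need not be close. Letting $K\to\infty$ shows that the data determine every Lipschitz trajectory.

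### Many-Body Layer Stripping

We write the state as a multiple of $\exp(\sum_S c_S\sigma_S^+)|\emptyset\rangle$, where $\sigma_S^+$ raises the qubits in $S$. This is the coupled-cluster, or Kirkwood–Thomas, parametrization [14–16]. The amplitudes $c_S$ obey a Riccati equation. For one qubit, it is the equation used in ordinary layer stripping. The proof of Theorem 5 has three parts.

First, the $c_S$ are small and holomorphic in the lower half $\omega$-plane, outside a disc whose radius is independent of $n$. We prove this with one Schrieffer–Wolff step, as in [18], and a shrinking analytic norm, as in [17].

Second, the difference between the amplitudes of two pulses is a Fourier–Laplace transform, up to a remainder of relative size $1/|\omega|$. Smallness alone is not enough, because the missing band $|\omega|<\omega_0$ amplifies errors. We show that the remainder is also *causal*: at complex $\omega$ it carries the same exponential time weight as the main term. Clusters of different sizes decay at different rates, so we estimate large clusters forward in time and small clusters backward. This adapts an idea from [13].

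Third, the $c_S$ are not local observables. We show that the map from the $c_S$ to connected correlation functions is itself a Riccati flow on a doubled system. Running that flow backward recovers them from local data.

### Reconstruction Algorithm

A constant-size search around each qubit gives an estimate of constant accuracy. A sequence of convex programs then halves the error repeatedly while widening the band of fields, in the spirit of recursive linearization [19]. Predictions are computed by truncating a Taylor series in the coupling strength, as in [8, 20].

# Supplementary Information

## Appendix A. Notations and Preliminaries

### Geometry and norms

The letter $C$ denotes constants that depend only on the fixed parameters. They never depend on $n$, $K$, $\omega$ or $\epsilon$.

Join two qubits if they share a term, and also join $j$ to $j+1$. The resulting graph is connected, has degree at most $kD+2$, and satisfies $\operatorname{diam}X_a\le1$. Let $d$ be its distance and $B_r(j)$ its balls. Since balls grow at most exponentially, we can fix $\alpha\ge2$ such that, for all $j$,
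$$\sum_{1\le|S|\le k}e^{-\frac\alpha2(d(j,S)+\operatorname{diam}S)}\le C .\tag{A1}$$

For a qubit $o$, put $\varpi(S)=e^{-\vartheta d(o,S)}$ with $\vartheta=\gamma/(2D)\le1/2$. Then
$$\varpi(j)\le e^{\vartheta d(j,S)}\varpi(S).\tag{A2}$$
The *localized norms* $\|g\|_o$ and $\|x\|_{K,o}$ are obtained by inserting the factors $\varpi(X_a)$ and $\varpi(\operatorname{supp}Q)$ inside the maxima. Maximizing them over $o$ gives back $\|g\|$ and $\|x\|_K$.

### Pulse classes

Both classes are convex, contain $0$, and are compact in $L^2$. Choose $J$ so that $|f|,|\dot f|\le J/2$ on $\mathscr F$. If $g$ is a difference of two members of $\mathscr F$, then
$$\|g\|_2\le r\quad\Longrightarrow\quad\|\dot g\|_2\le C\,r\Lambda(r).\tag{A3}$$
For $\mathscr F_s$, this is the interpolation inequality $\|\dot g\|_2\le C(\|g\|_2+\|g\|_2^{1-1/s}\|g^{(s)}\|_2^{1/s})$. For $\mathscr F_{\rm an}$, truncate the Chebyshev series at a degree $q=O(\log(e+1/r))$ that leaves a tail of $C^1$ norm at most $r$. Then apply Markov's inequality $\|\dot p\|_2\le Cq^2\|p\|_2$ to the polynomial part $p$.

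Each class contains an $\epsilon^2$-dense subset $\mathscr F^\epsilon$ that is a ball or a box of dimension $\mathrm{poly}(1/\epsilon)$. To obtain it, replace $f^{(s)}$ by its averages on a fine grid, or truncate the Chebyshev series.

### Derivatives of the data

**Lemma 6.** *Let $h$ and $h+g$ be real and bounded by $J$. Each entry of $\Phi$, with observable $Q$, satisfies*
$$|\Phi(h+g)-\Phi(h)|\le C\max_ae^{-d(X_a,\operatorname{supp}Q)}\|g_a\|_2,\qquad|\Phi(h+g)-\Phi(h)-\Phi'(h)g|\le C\|g\|^2 .$$

*Proof.* We use the Lieb–Robinson bound [21] in the following form. For each $b>0$, Heisenberg operators at times in $[0,T]$ satisfy
$$\|[O(t),O'(t')]\|\le C_b\|O\|\|O'\|e^{-b\,d(O,O')}$$
when $O,O'$ have bounded supports. The constant is independent of $\omega$, because passing to the interaction picture of $\omega N$ preserves supports and norms.

By Duhamel's formula, the first derivative has kernel $i\langle[P_a(t),Q(T)]\rangle$. Taking $b$ large gives the first bound. The second derivative has kernel $-2\langle[P_a(t),[P_{a'}(t'),Q(T)]]\rangle$ on $t<t'$. This is at most $C_be^{-b\,d(P_{a'},Q)}$. By the Jacobi identity, it is also at most $C_b(e^{-b\,d(P_a,P_{a'})}+e^{-b\,d(P_a,Q)})$. For large $b$, the geometric mean of the two bounds is summable over $a,a'$. ∎

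## Appendix B. Proof of Theorem 1 and Its Corollaries

We use Theorem 5, proved in Appendix D, and the fact that $\Phi$ can be evaluated in polynomial time (Lemma 11). We may assume that $\epsilon$ is smaller than any fixed constant.

If $\|h'-h\|>r$, then (A3) gives $\|\dot h'-\dot h\|\le C\Lambda(r)\|h'-h\|$. The last term of (3) can then be absorbed. Hence there is a constant $C_1$ such that, with $K_r=C_1\Lambda(r)$, all pulses in the class satisfy
$$\|h'-h\|\le\max\{r,\ C_1\|\Phi(h')-\Phi(h)\|_{K_r}\}.\tag{B1}$$

**Sampling.** Put $K=K_\epsilon$. For each sweep and each $\omega\in\mathcal W_K$, perform $M$ runs with uniformly random Pauli measurement bases. The classical shadow estimator of $\langle Q\rangle_\omega$ is unbiased and bounded by $3^{|\operatorname{supp}Q|}\le C$ [22].

By Hoeffding's inequality, the error $x_\omega$ of the sample mean satisfies $\mathbb E\,e^{Mx_\omega^2/C}\le2$. These errors are independent across $\omega$. Markov's inequality and a union bound over the $O(n)$ strings $Q$ give
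$$\xi:=\|\hat\Phi-\Phi(h)\|_K\le C\sqrt{(K+\log(n/\delta))/M}$$
with probability at least $1-\delta$. Taking $M=O((K+\log(n/\delta))/\epsilon^2)$ ensures $\xi\le\epsilon/(4C_1)$. The total number of runs is $O(KM)$, as claimed. The rest of the proof uses only this bound on $\xi$, which also proves the robustness statement.

**Coarse estimate.** Let $r_1>0$ be a constant fixed below. Choose a constant $K_*$ for which the last term of (3) is at most $r_1/2$. For small $\epsilon$ we have $K_*\le K$.

For each qubit $o$, consider candidates $h'$ that take values in a finite net of $\mathscr F^\epsilon$ on the terms meeting $B_{R_1}(o)$, and vanish elsewhere. Choose the candidate minimizing $\|\Phi(h')-\hat\Phi\|_{K_*,o}$.

A large constant $R_1$ and a fine net of constant size make $\|\Phi(h')-\Phi(h)\|_{K_*,o}$ as small as desired for the candidate nearest to $h$. Indeed, Lemma 6 handles the observables within distance $R_1/2$ of $o$, and the weight $\varpi$ handles the others. The same quantity for the minimizer is larger by at most $2\xi$. The localized form of (3) therefore gives $\|h'_a-h_a\|_2\le r_1$ whenever $o\in X_a$.

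Taking each coefficient from one such search yields $h^0$ with components in $\mathscr F^\epsilon$ and $\|h^0-h\|\le r_1$.

**Refinement.** Suppose $\|h^0-h\|\le2r$ with $\epsilon\le r\le r_1$. Minimize the convex function
$$\|\Phi(h^0)+\Phi'(h^0)(h'-h^0)-\hat\Phi\|_{K_r}$$
over all $h'$ with components in $\mathscr F^\epsilon$ and $\|h'-h^0\|\le3r$.

The $\epsilon^2$-approximation of $h$ is feasible. By Lemma 6, its objective value is at most $\xi+C\sqrt{K_r}\,r^2$. Using Lemma 6 again, a minimizer $h^1$ satisfies
$$\|\Phi(h^1)-\Phi(h)\|_{K_r}\le2\xi+C\sqrt{K_r}\,r^2 .$$
In both classes, $r\sqrt{K_r}\to0$ as $r\to0$. Fix $r_1$ so that the last term is at most $r/(2C_1)$ for all $r\le r_1$. Then (B1) gives $\|h^1-h\|\le r$. After $O(\log(1/\epsilon))$ rounds, the error is at most $\epsilon$.

Each program has polynomial size and need only be solved to accuracy $\epsilon^2$. Its coefficients are computed by Lemma 11 and finite differences, whose errors are controlled by Lemma 6. This proves Theorem 1. ∎

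**Proof of Corollary 3.** In the frame $\exp(-\frac i2\sum_j\phi_j(t)\sigma_j^z)$, the Hamiltonian (2) becomes
$$\omega\sum_j\sigma_j^x-\tfrac12\sum_j\dot\phi_j\sigma_j^z+\sum h_{ij}\sigma_i^z\sigma_j^z .$$
Up to a scalar, this is (1) with field $2\omega$. Since $\sigma^z$ flips the $x$ basis, each coefficient equals one matrix element $\langle S|V|\emptyset\rangle$. Thus $\gamma=1$. Apply Theorem 1 and integrate the estimate of $\dot\phi_j$. ∎

**Proof of Corollary 4.** Color the qubits with at most $kD$ colors so that qubits sharing a term have different colors. Assign one of the six signed Pauli axes to each color in all possible ways.

For a uniformly random axis and non-identity Pauli matrices $\sigma,\sigma'$, we have $\mathbb E\langle0|\sigma|0\rangle=0$ and $\mathbb E\langle0|\sigma|1\rangle\langle1|\sigma'|0\rangle=\frac23\delta_{\sigma\sigma'}$. Only terms whose supports contain $X_a$ contribute to $\langle X_a|V|\emptyset\rangle$, and the axes within each support are independent. Therefore
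$$\mathbb E\Big[\overline{\langle X_a|P_a|\emptyset\rangle}\,\langle X_a|\sum_{a'}x_{a'}P_{a'}|\emptyset\rangle\Big]=(2/3)^{|X_a|}x_a .$$
It follows that $\gamma\ge(2/3)^k$. ∎

## Appendix C. Cluster Amplitudes in a Strong Field

### The Riccati equation

Fix a sweep, and let $\sigma_S^+=\prod_{j\in S}|1\rangle\langle0|_j$ and $\sigma_S^-=(\sigma_S^+)^\dagger$. The raising operators commute and are nilpotent. Hence every vector with $\psi_\emptyset:=\langle\emptyset|\psi\rangle\ne0$ can be written uniquely as
$$\psi=\psi_\emptyset\,e^{\hat c}|\emptyset\rangle,\qquad\hat c=\sum_{S\ne\emptyset}c_S\sigma_S^+ .$$
Each *cluster amplitude* $c_S$ is a polynomial in the ratios $\langle S'|\psi\rangle/\psi_\emptyset$ with $S'\subseteq S$, and conversely.

Suppose $i\dot\psi=H\psi$, where $H$ need not be Hermitian. Then
$$i\dot c_S=F_H(c)_S:=\langle S|e^{-\hat c}He^{\hat c}|\emptyset\rangle,\qquad i\dot\psi_\emptyset=\psi_\emptyset\langle\emptyset|He^{\hat c}|\emptyset\rangle .$$
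The second equation shows that $\psi_\emptyset$ cannot vanish while $c$ stays bounded. Also $F_N(c)=Nc$, where $(Nc)_S=|S|c_S$.

Put $r_0=2kD+1$. We say that $H=\sum_XO_X$ has *strength* $\xi$ if $X$ runs over sets of diameter at most $r_0$, each $O_X$ acts on $X$, and $\|O_X\|\le\xi$. Let $k_0$ bound the sizes of these sets. We call $H$ *non-raising* if no $O_X$ increases $N$.

A positive function $w$ on nonempty sets is a *weight* if it is monotone under inclusion and
$$w(S\cup S')\le w(S)\,e^{2\alpha\operatorname{diam}S'}\quad\text{whenever }S\cap S'\ne\emptyset .$$
We will use the two weights
$$w_j(S)=e^{-2\alpha d(j,S)},\qquad w_j^+(S)=e^{\alpha\operatorname{diam}S-\alpha d(j,S)} .$$
For $\mu\ge0$, define
$$\|c\|_{\mu,j}=\sum_{S\ni j}|c_S|e^{\mu|S|+2\alpha\operatorname{diam}S},\qquad\|c\|_\mu=\max_j\|c\|_{\mu,j},\qquad|y|_{\mu,w}=\sum_S|y_S|e^{\mu|S|}w(S).$$
We measure solutions in $\|\cdot\|_\mu$ and differences in $|\cdot|_{\mu,w}$.

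The next two lemmas also apply to the *doubled system*, in which each qubit $j$ has a partner $\bar j$ at distance zero. We choose their constants to cover both systems.

**Lemma 7 (Vector field).** *Let $H$ have strength $\xi$, and let $\|c\|_\mu,\|c'\|_\mu\le\theta\le1$. Put $(\Theta,\iota)=(1,0)$ if $H$ is non-raising, and $(\Theta,\iota)=(e^{\mu k_0},1)$ otherwise. There is a constant $C_0$, independent of $\mu$ and $w$, such that:*

1. $\|F_H(c)\|_{\mu,j}\le C_0\Theta\xi\,(\|Nc\|_{\mu,j}+\|c\|_\mu+\iota)$.
2. $|F_H(c)-F_H(c')|_{\mu,w}\le C_0\Theta\xi\,|N(c-c')|_{\mu,w}$. *If the linear part of $F_H$ is removed, the bound gains a factor $\theta$.*
3. *If $H=O_X$ is a single term, then $|F_H(c)|_{\mu,w}\le C_0\Theta\xi\,w(X)$. For $F_H(c)-F_H(0)$, the bound gains a factor $\theta$.*

*Proof.* Sets disjoint from $X$ drop out of $e^{-\hat c}O_Xe^{\hat c}$. Thus $F_{O_X}(c)$ consists of the non-vacuum components of
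$$\sum_{p\ge0}\frac1{p!}\sum_{S_1,\dots,S_p\text{ meeting }X}c_{S_1}\cdots c_{S_p}\,[\cdots[O_X,\sigma^+_{S_1}],\dots,\sigma^+_{S_p}]\,|\emptyset\rangle .$$
The last vector has $\ell^1$ norm at most $2^{p+k_0}\xi$, and it involves only sets $S\subseteq X\cup S_1\cup\dots\cup S_p$. In the non-raising case, $|S|\le\sum_i|S_i|$ and the term $p=0$ does not contribute. So in all cases,
$$e^{\mu|S|}\le\Theta\prod_ie^{\mu|S_i|},\qquad\operatorname{diam}S\le r_0+\sum_i\operatorname{diam}S_i .$$
Moreover, $w(S)$ is bounded by both
$$w(X)\prod_ie^{2\alpha\operatorname{diam}S_i}\qquad\text{and}\qquad e^{2\alpha r_0}w(S_1)\prod_{i\ge2}e^{2\alpha\operatorname{diam}S_i}.$$
For fixed $X$, the weighted sum over any one $S_i$ is at most $k_0\|c\|_\mu$. For fixed $S_1$, at most $C|S_1|$ sets $X$ meet $S_1$.

Part 3 follows at once. For part 2, telescope the product, name the differenced factor $S_1$, and sum over $S_1$ last. For part 1, the qubit $j$ lies in $X$ or in some $S_i$. The first case gives the term $\|c\|_\mu+\iota$. In the second case we sum over that $S_i$ last, which gives $\|Nc\|_{\mu,j}$. Every sum over $p$ is bounded by $\sum_p(p+1)(2k_0)^p/p!$. ∎

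Set
$$J_0=2JD+1,\qquad\lambda=C_0J_0+3,\qquad\ell=\lambda\max(T,1).$$

**Lemma 8 (Flows).** *Let $H(t)=\zeta N+H_0(t)+H_1(t)$ on an interval of length at most $\max(T,1)$. Suppose that $\operatorname{Im}\zeta\le1$, that $H_0$ is non-raising of strength $J_0$, and that $H_1$ has strength $\xi$. Let $\mu\ge\ell$ and $\|c(0)\|_\mu\le\xi$.*

*If $\xi$ is small enough in terms of $\mu$, the cluster amplitudes exist throughout the interval and $\|c(t)\|_{\mu-\ell}\le C_\mu\xi$. The difference $y$ of two such solutions satisfies*
$$|y(t)|_{\mu-\ell,w}\le|y(0)|_{\mu,w}.$$
*If $\zeta=0$ and $H_0=0$, then also $|y(t)-y(0)|_{\mu-\ell,w}\le C_\mu\xi\,|y(0)|_{\mu,w}$.*

*Proof.* Put $\mu(t)=\mu-\lambda t$ and assume $C_0e^{\mu k_0}\xi\le1$. While $\|c\|_{\mu(t)}\le1$, Lemma 7 gives
$$\frac d{dt}\|c\|_{\mu(t),j}\le(-\lambda+1+C_0J_0+1)\|Nc\|_{\mu(t),j}+\lambda\|c\|_{\mu(t)}+C_0e^{\mu k_0}\xi .$$
The bracket equals $-1$. Integrate, maximize over $j$, and apply Grönwall's inequality. This gives $\|c\|_{\mu(t)}\le C_\mu\xi<1$, so the bound persists on the whole interval.

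In the same way, $\frac d{dt}|y|_{\mu(t),w}\le-|Ny|_{\mu(t),w}$. This proves the second claim and gives $\int|Ny|_{\mu(t),w}\,dt\le|y(0)|_{\mu,w}$. Integrating part 2 of Lemma 7 gives the last claim. ∎

### A zero-free region

Let $\mathbb D=\{\omega:\operatorname{Im}\omega\le1,\ |\omega|\ge\omega_0-1\}$. The constant $\omega_0$ is chosen large enough for Lemmas 9–12.

**Lemma 9.** *Let the $h_a$ be complex with $|h_a|,|\dot h_a|\le2J$. For $\omega\in\mathbb D$ and $t\le T$, the state $\psi(t)$ evolved from $|\emptyset\rangle$ under (1) has cluster amplitudes with $\|c\|_{5\ell}\le C/|\omega|$. They are holomorphic in $\omega$ near $\mathbb D$.*

*Proof.* Decompose $P_a=\sum_{|q|\le k}P_{a,q}$ with $[N,P_{a,q}]=qP_{a,q}$ and $\|P_{a,q}\|\le1$. Put
$$G_a=-\sum_{q\ne0}P_{a,q}/q,\qquad V_0=\sum_ah_aP_{a,0}.$$
Arrange the terms in at most $kD$ layers with disjoint supports. Define the invertible circuit
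$$W(t)=\prod_a\exp\big(h_a(t)G_a/\omega\big),$$
ordered by layers. Conjugation by $W$ increases the diameter of a support by at most $2kD$.

Conjugate each local term of $H_\omega$ and expand in $1/\omega$. Since $\sum_ah_a[N,G_a]=V_0-V$, we obtain
$$W^{-1}H_\omega W-iW^{-1}\dot W=\omega N+V_0+V_1,\tag{C1}$$
where $V_1$ has strength $C/|\omega|$. The operator $V_0$ conserves $N$ and has strength $J_0$.

For fixed $t$, each of $W(t)^{\pm1}$ is the propagator, over unit time, of a generator of strength $C/|\omega|$. The state $\psi(t)$ is obtained by applying $W(0)^{-1}$, the flow of (C1), and $W(t)$. Apply Lemma 8 three times, starting from $c=0$ and $\mu=8\ell$. Holomorphy follows because $\psi$ is entire in $\omega$ and $\psi_\emptyset\ne0$ on $\mathbb D$. ∎

### From local observables to cluster amplitudes

On the doubled system, let $\Gamma=\sum_j\sigma_j^-\sigma_{\bar j}^-$. Then $e^\Gamma=\sum_U\sigma_U^-\sigma_{\bar U}^-$. For any two vectors $\psi,\varphi$,
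$$\langle S\cup\bar S'|e^\Gamma|\psi\otimes\bar\varphi\rangle=\sum_{U\cap(S\cup S')=\emptyset}\psi_{S\cup U}\,\overline{\varphi_{S'\cup U}}=\langle\varphi|\sigma_{S'}^+\sigma_S^-|\psi\rangle .\tag{C2}$$
The generators $\pm i\Gamma$ are non-raising, so Lemma 8 applies to both $e^\Gamma$ and $e^{-\Gamma}$.

From now on, $\Delta$ denotes the difference at time $T$ between quantities for the two pulses $h,h'$ of Theorem 5.

**Lemma 10.** *For real $|\omega|\ge\omega_0$, every qubit $j$, and every radius $R$,*
$$|\Delta c|_{0,w_j}\le C_R\max_{\operatorname{supp}Q\subseteq B_R(j)}|\Delta\langle Q\rangle|+2e^{-\alpha R}\,|\Delta c|_{2\ell,w_j^+}.$$

*Proof.* The cluster amplitudes of $\psi\otimes\bar\psi$ are $c$ on the first copy and $\bar c$ on the second. Let $\kappa$ be those of $e^\Gamma(\psi\otimes\bar\psi)$. Applying Lemma 8 forward and then backward gives
$$\|\kappa\|_\ell\le C/|\omega|,\qquad|\Delta\kappa|_{\ell,w_j^+}\le2|\Delta c|_{2\ell,w_j^+},\qquad|\Delta c|_{0,w_j}\le|\Delta\kappa|_{\ell,w_j}.$$

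Split the last sum according to whether $S$ lies in the doubled ball $B_R(j)$. By (C2), the vacuum amplitude of $e^\Gamma(\psi\otimes\bar\psi)$ is one. So inside the ball, $\kappa_S$ is a fixed polynomial in the Pauli expectation values of that ball. These sets give the first term. All other sets satisfy $d(j,S)+\operatorname{diam}S>R$, and hence $w_j(S)\le e^{-\alpha R}w_j^+(S)$. ∎

### Classical evaluation of the data

**Lemma 11.** *Given real $h$ with $|h_a|,|\dot h_a|\le J$, each entry of $\Phi(h)$ can be computed to error $\xi$ in $\mathrm{poly}(|\omega|/\xi)$ operations and evaluations of $h$.*

*Proof.* Let $\psi_z$ be the final state for the pulse $zh$. The function $G(z)=\langle\psi_{\bar z}|Q|\psi_z\rangle$ is entire. The identity $\langle\psi_{\bar z}|\psi_z\rangle=1$ holds for real $z$, and therefore for all $z$. Lemmas 8 and 9, with (C2), give $|G(z)|\le C$ for $|z|\le2$. Hence the Taylor polynomial of degree $p=O(\log(1/\xi))$ approximates $G(1)$ within $\xi/2$.

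By the Dyson expansion in nested commutators, this polynomial is a sum over sets of at most $p$ terms that are connected to $\operatorname{supp}Q$. There are $e^{O(p)}$ such sets. The contribution of each is found by inclusion–exclusion from the Taylor polynomials for its subsets, which act on $O(p)$ qubits.

Those Taylor coefficients solve linear differential equations of dimension $e^{O(p)}$. In the interaction picture of $\omega N$, the generators have norm $O(p)$ and Lipschitz constant $O(p|\omega|)$. Euler's method therefore computes them to the required accuracy in $\mathrm{poly}(|\omega|/\xi)$ steps. ∎

## Appendix D. Layer Stripping and the Proof of Theorem 5

### Causal linearization

Put $g=h-h'$ and $v_S(t)=\langle S|\sum_ag_a(t)P_a|\emptyset\rangle$. Let $W,V_0,V_1$ be the operators of (C1) for the pulse $h'$.

Let $A(t)$ be the linear part of $F_{V_0(t)}$. It preserves $|S|$ and does not depend on $\omega$. Let $u(t,t')$ be the propagator of $i\dot y=Ay$, and define
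$$f(t)=-i\,u(T,t)v(t),\qquad\mathcal L_S(\omega)=\int_0^Te^{-i\omega|S|(T-t)}f_S(t)\,dt .$$
These vanish for $|S|>k$. The subscripts $<m$ and $\ge m$ denote restriction to sets of the corresponding sizes.

**Lemma 12.** *For $\omega\in\mathbb D$, $1\le m\le k$, and every weight $w$,*
$$|(\Delta c-\mathcal L)_{\ge m}|_{2\ell,w}\le\frac C{|\omega|}\big(|\Delta c_{<m}|_{0,w}+I\big),$$
*where*
$$I=\sum_aw(X_a)\int_0^T\chi(t)|g_a(t)|\,dt,\qquad\chi(t)=e^{m(T-t)\operatorname{Im}\omega}.$$

*Proof.* Let $\tilde c,\tilde c'$ be the cluster amplitudes of $W^{-1}\psi$ and $W^{-1}\psi'$. We use the same circuit for both states. By Lemmas 8 and 9, both have $\|\cdot\|_{4\ell}$ norm at most $C/|\omega|$.

The generator for $\tilde c'$ is (C1), and the generator for $\tilde c$ has the extra term $\sum_ag_aW^{-1}P_aW$. Write $|\cdot|_t$ for $|\cdot|_{4\ell-\lambda t,\,w}$. The difference $y=\tilde c-\tilde c'$ satisfies $y(0)=0$ and
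$$i\dot y=\omega Ny+Ay+v+\rho,\qquad|\rho|_t\le\frac C{|\omega|}\Big(|Ny|_t+\sum_aw(X_a)|g_a|\Big).\tag{D1}$$
Here $\rho$ collects three contributions:

- the difference of the nonlinear parts of $F_{V_0}$;
- the difference of $F_{V_1}$;
- the sum $\sum_ag_a\big(F_{W^{-1}P_aW}(\tilde c)-F_{P_a}(0)\big)$.

The bound on $\rho$ follows from parts 2 and 3 of Lemma 7. Put $\Xi=\int_0^T\chi|\rho|_t\,dt$, and note that $\int_0^T\chi|v|_t\,dt\le CI$.

The field and the factor $\chi$ together give $\chi|y_S|$ the growth rate $(|S|-m)\operatorname{Im}\omega$. For $|S|\ge m$, this is at most $|S|$. The calculation in Lemma 8 therefore gives
$$\frac d{dt}\big(\chi|y_{\ge m}|_t\big)\le-\chi|Ny_{\ge m}|_t+\chi|v+\rho|_t .$$
The solution of (D1) with $\rho=0$ equals $\mathcal L$ at time $T$. Applying the same inequality also to the difference from that solution, we obtain
$$|y_{\ge m}(T)|_T+\int_0^T\chi|Ny_{\ge m}|_t\,dt\le CI+\Xi,\qquad|(y(T)-\mathcal L)_{\ge m}|_T\le\Xi .\tag{D2}$$

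For $|S|<m$, the growth rate is at least $-k$, and $A$ is bounded on these sizes. Grönwall's inequality, run backward from $T$, gives
$$\sup_t\chi|y_{<m}|_t\le C\big(|y_{<m}(T)|_{0,w}+I+\Xi\big).\tag{D3}$$

Insert (D2) and (D3) into the bound on $\rho$. For large $\omega_0$ the resulting term $C\Xi/|\omega|$ can be absorbed, so
$$\Xi\le\frac C{|\omega|}\big(|y_{<m}(T)|_{0,w}+I\big),\qquad|y(T)|_{3\ell,w}\le C\big(|y_{<m}(T)|_{0,w}+I\big).$$

Finally, apply the last statement of Lemma 8 to the circuit $W(T)$:
$$|\Delta c-y(T)|_{2\ell,w}\le\frac C{|\omega|}|y(T)|_{3\ell,w}\le\frac C{|\omega|}\big(|y_{<m}(T)|_{0,w}+I\big).$$
For large $\omega_0$, this implies $|y_{<m}(T)|_{0,w}\le2|\Delta c_{<m}|_{0,w}+I$. Combining these bounds with the second inequality of (D2) proves the lemma. ∎

### From real to complex fields

Let $\|\cdot\|_{\rm ray}$ be the $L^2$ norm on the real set $|\omega|\ge\omega_0$. Let $\|\cdot\|_{(\eta)}$ be the $L^2$ norm on the line $\operatorname{Im}\omega=-\eta$. Let $\mathcal C$ be the lower semicircle $|\omega|=\omega_0$. We need the following form of the classical two-constants estimate.

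**Lemma 13.** *Let $G$ be holomorphic near $\mathbb D$ with $G=O(1/|\omega|)$. For $\eta\ge4\omega_0$ and every integer $p\ge0$,*
$$\|G\|_{(\eta)}\le2^p\|G\|_{\rm ray}+C\,2^{-p}\int_{\mathcal C}|G|\,|d\omega| .$$

*Proof.* The function $\Pi(\omega)=(\omega/(\omega-4i\omega_0))^p$ is holomorphic and bounded in the lower half-plane. Its modulus is at most $1$ on the rays, at most $4^{-p}$ on $\mathcal C$, and at least $2^{-p}$ on the line.

Represent $\Pi G$ on the line by its Cauchy integral over the rays and $\mathcal C$. The integral over the rays acts as a Fourier multiplier of modulus at most one. The integral over $\mathcal C$ is at most $4^{-p}(|\omega|-\omega_0)^{-1}\int_{\mathcal C}|G|$ pointwise. Take $L^2$ norms and divide by $\Pi$. ∎

### Proof of Theorem 5

It suffices to prove the localized bound. Fix $o$ and put
$$E=\|g\|_o,\qquad\dot E=\|\dot g\|_o,\qquad\mathcal D=\|\Phi(h)-\Phi(h')\|_{K,o},\qquad E_j=E/\varpi(j).$$
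Below, $S$ and $S'$ range over nonempty sets of size at most $k$, and all maxima include the sweeps. The parameters $\tau\le1$ and $R$ are chosen last. Until then, constants written as $C$ do not depend on them.

**Step 1: $f$ is equivalent to $g$.** For $\eta\ge0$, let $[\varphi]_\eta=\|e^{-\eta(T-t)}\varphi\|_2$.

By the definition of $\gamma$ and the Hahn–Banach theorem, each $g_a$ is the real part of a fixed linear combination of the $v_S$ from all sweeps. The coefficients have $\ell^1$ norm at most $1/\gamma$. Hence $\max_a[g_a]_\eta\le\gamma^{-1}\max_S[v_S]_\eta$ for any real family $g$.

Apply this to the family $\varpi(X_a)g_a$. Each $v_S$ involves at most $D$ terms, and each of them has $S\subseteq X_a$. For such terms, $|\varpi(X_a)-\varpi(S)|\le\vartheta\varpi(X_a)$. Since $\vartheta D/\gamma=1/2$, we get
$$\max_a\varpi(X_a)[g_a]_\eta\le\frac2\gamma\max_S\varpi(S)[v_S]_\eta .$$

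An off-diagonal entry $A_{SS'}$ vanishes unless $|S|=|S'|$ and $S\triangle S'$ lies in some $X_a$. So on sizes at most $k$, each row of $A$ has boundedly many bounded entries. They connect sets at Hausdorff distance at most one.

Let $\bar A_{SS'}=\sup_t|A_{SS'}(t)|$. The Dyson series gives $|u(t,t')|\le e^{T\bar A}$ entrywise, in both time directions. For each fixed $b\ge0$, the matrix $\bar A$ is bounded on $\ell^\infty$ with weight $\varpi(S)e^{b\operatorname{diam}S}$. Using $\dot f=u(T,t)(Av-i\dot v)$ and $v=iu(t,T)f$, we conclude that
$$\varpi(S)\|f_S\|_2\le Ce^{-2\alpha\operatorname{diam}S}E,\qquad\varpi(S)\|\dot f_S\|_2\le C(E+\dot E),\tag{D4}$$
$$E^{(\eta)}:=\max_a\varpi(X_a)[g_a]_\eta\le C\max_S\varpi(S)[f_S]_\eta .\tag{D5}$$
The last constant is independent of $\eta$.

Lemma 12 with $m=1$, together with (A1) and (A2), also gives
$$|\Delta c-\mathcal L|_{2\ell,w_j^+}\le CE_j/|\omega|\qquad(\omega\in\mathbb D).\tag{D6}$$

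**Step 2: layer stripping.** Define
$$Z=\max_j\varpi(j)\sum_Sw_j(S)\|\Delta c_S\|_{\rm ray},$$
and define $Z_\eta$ in the same way with $\|\cdot\|_{(\eta)}$. We show that $E\le CZ$.

Take $\eta\ge4k\omega_0$ and a set $S$ of size $m$. Let $j\in S$ be nearest to $o$, so that $\varpi(j)=\varpi(S)$ and $w_j(S)=1$. Apply Lemma 12 with $w=w_j$ on the line $\operatorname{Im}\omega=-\eta/m$.

On this line $\chi(t)=e^{-\eta(T-t)}$, whatever the value of $m$. Therefore $\varpi(j)I\le CE^{(\eta)}$. Plancherel's theorem gives $\|\mathcal L_S\|_{(\eta/m)}=\sqrt{2\pi/m}\,[f_S]_\eta$, and $\|1/\omega\|_{(\eta/m)}=\sqrt{\pi m/\eta}$. With (D5), this yields
$$E^{(\eta)}\le C\max_{m\le k}Z_{\eta/m}+C\eta^{-1/2}E^{(\eta)},$$
where $C$ is independent of $\eta$. Fix $\eta$ so that the last term can be absorbed. Since $E\le e^{\eta T}E^{(\eta)}$, we obtain $E\le C\max_mZ_{\eta/m}$.

On $\mathcal C$, the bounds (D4) and (D6) give $\sum_Sw_j(S)|\Delta c_S|\le CE_j$. By Lemma 9, we may apply Lemma 13 to each $\Delta c_S$ and sum. The result is
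$$E\le C(2^pZ+2^{-p}E).$$
Fixing a large $p$ gives
$$E\le CZ .\tag{D7}$$

**Step 3: passing to the measured data.** Fix $S$, and again let $j\in S$ be nearest to $o$. By (D4), (D6) and Plancherel's theorem,
$$\|\Delta c_S\|_{\rm ray}\le Ce^{-\alpha\operatorname{diam}S}E_j,\qquad\|\partial_\omega\Delta c_S\|_{\rm ray}\le CE_j .\tag{D8}$$
For the second bound, apply Cauchy's estimate to $\Delta c_S-\mathcal L_S$ on unit discs, which lie in $\mathbb D$.

*Sampled fields.* Put $\|G\|_{\rm grid}^2=\tau\sum_{\omega\in\mathcal W_K}|G(\omega)|^2$. This norm differs from the $L^2$ norm over the grid cells by at most $\tau\|G'\|_{\rm ray}$. In particular, $\|\mathcal L_{S'}\|_{\rm grid}\le C\|f_{S'}\|_2$.

By (D4), (D6), (A1) and (A2), the function $\omega\mapsto|\Delta c|_{2\ell,w_j^+}$ then has grid norm at most $CE_j$. Lemma 10 and (D8) give
$$\varpi(S)\|\Delta c_S\|_{L^2(\omega_0\le|\omega|\le K)}\le C_R\mathcal D+C(e^{-\alpha R}+\tau)E .$$

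*Fields beyond $K$.* Integration by parts and Plancherel's theorem give
$$\|\mathcal L_S\|_{L^2(|\omega|\ge K)}\le CK^{-1/2}\|f_S\|_\infty+CK^{-1}\|\dot f_S\|_2 .$$
We also have $\|f_S\|_\infty^2\le\|f_S\|_2^2/T+2\|f_S\|_2\|\dot f_S\|_2$. The remainder in (D6) contributes at most $CK^{-1/2}E_j$.

Combining the two ranges and using (D4), we find $\varpi(S)\|\Delta c_S\|_{\rm ray}\le Y$, where
$$Y=C_R\mathcal D+C\big(e^{-\alpha R}+\tau+K^{-1/2}\big)E+C\sqrt{E\dot E/K}+C\dot E/K .$$
Taking the geometric mean with (D8) gives
$$\varpi(S)\|\Delta c_S\|_{\rm ray}\le Ce^{-\frac\alpha2\operatorname{diam}S}\sqrt{YE}.$$
Summing with (A1) and (A2) shows that $Z\le C\sqrt{YE}$. By (D7), it follows that $E\le CY$.

Now choose $R$ and $K_0$ large and $\tau$ small, so that the second term of $Y$ can be absorbed. Split the third term by the arithmetic–geometric mean inequality. This leaves $E\le C\mathcal D+C\dot E/K$, which is (3). ∎

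## Appendix E. Proof of the Lower Bounds

**Part 1.** If $\gamma=0$, some $x\ne0$ makes every initial state an eigenvector of $\sum_ax_aP_a$. Since $N|\emptyset\rangle=0$, all pulses $h_a(t)=x_af(t)$ give the same final states up to a phase. ∎

For parts 2 and 3, only one coefficient is nonzero, and we call it $f$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ and put $\varphi_l(t)=\varphi(Lt/T-l+1)$ for $1\le l\le L$. Take $L=\lfloor c_1\epsilon^{-1/s}\rfloor$, where $c_1$ is a small constant.

**Part 2.** For $x\in\{0,1\}^L$, let $f_x=c_0L^{-s}\sum_lx_l\varphi_l$. These functions lie in $\mathscr F_s$ if $c_0$ is small. The squared distance $\|f_x-f_{x'}\|_2^2$ is a constant times $L^{-2s-1}$ times the Hamming distance.

For small $c_1$, an $\epsilon$-accurate estimate therefore determines $x$ up to $L/12$ errors. A successful protocol makes at most $L/3+L/12=5L/12$ errors on average. Assouad's lemma [23] bounds the average from below by $\frac L2(1-\mathrm{TV})$, where $\mathrm{TV}$ is the largest total variation distance between the data for neighboring $x,x'$. Thus $\mathrm{TV}\ge1/6$.

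Purify a run, including its controls and measurements. By Duhamel's formula, the final vectors for neighboring $x,x'$ differ by at most
$$\xi=\|f_x-f_{x'}\|_1\le CL^{-s-1}.$$
Given any earlier outcomes, the two outcome distributions of the run have Hellinger affinity at least $1-\xi^2/2$. After $M$ runs the affinity is at least $(1-\xi^2/2)^M$, so $\mathrm{TV}\le\sqrt M\,\xi$. Hence $M\ge1/(36\xi^2)\ge c\,\epsilon^{-2-2/s}$. ∎

**Part 3.** For small $c_1$, the sphere $\|f\|_2=2\epsilon$ in the span of the $\varphi_l$ lies in $\mathscr F_s$. Let $U_f(\omega)$ be the propagator on the at most $k$ affected qubits.

Map $f$ to the first $p$ Taylor coefficients at $\omega=0$ of $U_f-U_{-f}$, in all sweeps. This is a continuous odd map into $\mathbb R^{Cp}$. Choose $p$ proportional to $L$ with $Cp<L$. By the Borsuk–Ulam theorem, the map vanishes at some $f$.

The Dyson series bounds the $l$-th Taylor coefficient of $U_{\pm f}$ by $(kT)^l/l!$. For $|\omega|\le p/(2ekT)$, it follows that
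$$\|U_f(\omega)-U_{-f}(\omega)\|\le2\sum_{l\ge p}2^{-l}=4\cdot2^{-p}.$$
The pulses $\pm f$ are $4\epsilon$ apart, so a successful protocol must distinguish them. This takes at least a constant times $2^p$ runs. ∎

**Part 4.** We use the reflectionless pulse of Rosen and Zener [24]. In the basis of the sweep, the Schrödinger equation reads
$$i\dot\psi_0=h\psi_1,\qquad i\dot\psi_1=\omega\psi_1+h\psi_0 .$$
For $h(t)=\operatorname{sech}(t-t_0)$, direct substitution verifies the normalized solution
$$(\psi_0,\psi_1)=\frac{\big(\omega+i\tanh(t-t_0),\ -\operatorname{sech}(t-t_0)\big)}{\omega-i}.$$

For both $t_0=T/3$ and $t_0=2T/3$, the propagator therefore maps $|0\rangle$ to $\frac{\omega+i}{\omega-i}|0\rangle+O(e^{-T/3})$, uniformly in real $\omega$. Both propagators are unitary with determinant $e^{-i\omega T}$, so they differ by $O(e^{-T/3})$. The $L^2$ distance between the two pulses tends to $2$ as $T\to\infty$. Distinguishing them takes at least $c\,e^{T/3}$ runs. ∎
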